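# Problem-dependent communication complexity of least squares and the optimality of randomized linear compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient compression shortens the messages of a distributed optimizer at the cost of extra iterations. For random linear compressors, this cost is known to be bounded by a compressor-dependent norm of the smoothness matrix $\mathbb L$. We ask how much of it any method could avoid, and answer the question for least squares with the data split between two tasks. Scale the strong convexity constant to one, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\mathbb L$. For every $\mathbb L$, the number of bits needed to solve the problem is $\sum_i\min\{i,\sqrt{\lambda_i}\}$, up to logarithmic factors. The lower bound allows arbitrary messages, any number of rounds and unlimited local computation. When $m\ge\lambda_1\ln(em)$, the cost of reaching constant accuracy is $\Theta(\operatorname{tr}\mathbb L^{1/2})$ with universal constants, and Haar compression with momentum attains it. When only the condition number $\kappa$ is specified, we obtain the lower bound $\Omega(m\min\{m,\sqrt\kappa\ln(1/\varepsilon)\})$ for small $\varepsilon$. The proof combines Cramer's rule with a moment inequality for the minors of a Haar matrix.

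## I. Introduction

When several compute nodes train one model, exchanging updates can take longer than computing them. Compression makes each exchange cheaper but increases the number of exchanges. Flynn, Johnstone and Yoo [1] quantified this increase for schemes that replace a gradient $g\in\mathbb R^m$ by $QQ^Tg$, where $Q\in\mathbb R^{m\times k}$ is drawn from a distribution $\mathcal Q$. For an objective with smoothness matrix $\mathbb L$, their iteration bound is governed by the *$\mathcal Q$-norm*

$$\|\mathbb L\|_{\mathcal Q}=\big\|\mathbb E[QQ^T\mathbb LQQ^T]\big\|.$$

They suggested that this point of view could also explain adaptive compressors such as PowerSGD [2] and methods with error feedback [3].

An upper bound for one scheme does not tell us whether the penalty comes from the scheme or from the problem. A task knows all of its own data, and it could send something more useful than a projected gradient. In this work we determine the cost that belongs to the problem. Two tasks wish to solve

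$$\min_{x\in\mathbb R^m}f(x)=f_1(x)+f_2(x),\qquad f_i(x)=\|X_ix-b_i\|^2,\tag{1}$$

where only task $i$ knows $(X_i,b_i)$. Both know that $I\preceq\nabla^2f\preceq\mathbb L$. For a general strong convexity constant $\mu$, replace $\mathbb L$ by $\mathbb L/\mu$. We write $S=\mathbb L^{1/2}$ and $\kappa=\lambda_1$.

The answer is again a $\mathcal Q$-norm. In high dimension, and for $k$ up to the effective rank of $S$, every method that exchanges $O(k)$ bits per iteration needs $\Omega(\|S\|_{\text{haar-}k})$ iterations. Algorithm 1 attains this bound with i.i.d. Haar matrices $Q_t$ shared by the tasks.

> **Algorithm 1.** Accelerated descent with compression (runs on task $i$)
>
> 1. **input:** $P\ge\|S\|_{\mathcal Q}$. Set $\theta=1/P$ and $x_1=z_1=0$.
> 2. **for** $t=1,2,\dots$ **do**
> 3. &emsp;Extrapolate: $y_t\gets(x_t+\theta z_t)/(1+\theta)$
> 4. &emsp;Compress: $\Delta_t^i\gets Q_t^TS^{-1/2}\nabla f_i(y_t)$
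> 5. &emsp;Sum and decompress: $h_t\gets Q_t(\Delta_t^1+\Delta_t^2)$
> 6. &emsp;$x_{t+1}\gets y_t-\theta S^{-1/2}h_t$
> 7. &emsp;$z_{t+1}\gets(1-\theta)z_t+\theta y_t-\theta S^{1/2}h_t$

### A. Related work

For unrestricted protocols, Tsitsiklis and Luo [4] proved a lower bound of order $m\log(1/\varepsilon)$. Later work extended it to many tasks [5], [6]. These bounds do not grow with the condition number. Bounds of order $m^2$ are known when a linear system must be solved exactly [7], and for a single round or a single pass [8], [9]. Neither kind applies to interactive approximate solution. Lower bounds that grow like $\sqrt\kappa$ appear in [8], [10], [11], for algorithms whose iterates obey a span restriction. In [11] the compressor is also chosen adversarially.

The closest lower bounds count queries. Braverman et al. [12] showed that linear regression can require $\Omega(m)$ gradients. Dorn et al. [13] recently showed that quadratic minimization requires $\Omega(m\min\{m,\sqrt\kappa\})$ exact function values. Their argument uses the fact that each answer is a linear measurement of the Hessian. A message in a protocol can be any function of the data.

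Among upper bounds, smoothness matrices were brought to compression in [14]. The quantity $\operatorname{tr}\mathbb L^{1/2}$ is the cost of accelerated coordinate descent in the eigenbasis [15], [16], and it also appears in work on Gaussian sketches [17]. Algorithm 1 is the recursion of Omiya, Poirion and Takeda [18] with the factors $S^{\pm1/2}$ inserted, and its potential argument is standard. Decoding a rounded vector from side information, as we do in Section III-C, is used in [19].

Our lower bound uses several established ideas from communication complexity. These are testing a protocol against a dual witness [20], bounding averages over large sets by high moments [21], [22], weighted partitions and their relation to information [23], [24], and adding information across independent instances [25]. The exchange of matrix sizes in Proposition A.2 is a Gaussian relative of the color-flavor transformation [26]. Inequalities related to Proposition A.1 appear in work on wedge products [27] and fermionic density matrices [28].

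### B. Our contributions

There are three contributions.

1. We prove lower bounds on the communication of least squares for every smoothness matrix and every protocol. To our knowledge, they are the first bounds for this problem that grow polynomially with the condition number without restricting the messages or the rounds.
2. We give a matching protocol. The bounds agree up to logarithms for every spectrum, and up to universal constants at constant accuracy in high dimension.
3. We prove a moment inequality for linear combinations of Haar minors that remains effective at moments proportional to the dimension. This is the main new tool.

## II. Properties of compressors and protocols

Throughout, $c$ and $C$ are positive universal constants, $\langle x,y\rangle=x^*y$, and information is measured in nats.

**Definition II.1** ([1])**.** The compressor haar-$k$ is the distribution of $\sqrt{m/k}$ times the first $k$ columns of a Haar orthogonal $m\times m$ matrix. It satisfies $\mathbb E[QQ^T]=I$.

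For $m\ge2$ and symmetric $A$, it is shown in [1] that

$$\|A\|_{\text{haar-}k}=\frac mk\Big\|(1-\beta)A+\beta\frac{\operatorname{tr}A}{m}I\Big\|,\qquad\beta=\frac{m(m-k)}{(m+2)(m-1)}.$$

Here $0\le\beta\le1$ and $1\le\frac mk(1-\beta)\le2$. Together with $\|S\|\ge\operatorname{tr}S/m$, this gives

$$\max\Big\{\|S\|,\frac{\operatorname{tr}S}k\Big\}\le\|S\|_{\text{haar-}k}\le2\|S\|+\frac{\operatorname{tr}S}k,\tag{2}$$

which also holds for $m=1$. We compare this compressor with the following class of methods.

**Definition II.2.** A *protocol* is a finite tree. At each internal node, a designated task sends a symbol whose distribution depends measurably on that task's input. The leaf reached is the *transcript* $\Pi$, and it determines the output. A *$B$-bit protocol* is a binary tree of depth at most $B$. A protocol *with shared randomness* is a distribution over protocols.

On inputs $(U,V)$, a protocol reaches a node $\pi$ with probability $\alpha_\pi(U)\alpha'_\pi(V)$. The two factors collect the transition probabilities of the two tasks. We define the *weight* of the protocol as

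$$\sum_{\text{leaves }\pi}(\sup\alpha_\pi)(\sup\alpha'_\pi).$$

A $B$-bit protocol has weight at most $2^B$.

Our hard inputs are Haar unitary matrices. For $A\in\mathbb C^{d\times d}$, let $\wedge^jA$ be its matrix of $j\times j$ minors, and put $e_j(A)=\operatorname{tr}\wedge^jA$. Recall that $\wedge^j(AA')=(\wedge^jA)(\wedge^jA')$ and $\det(I-tA)=\sum_j(-t)^je_j(A)$.

**Proposition II.3.** *Let $U$ be a Haar unitary $d\times d$ matrix. For all integers $p\ge1$ and $1\le j\le d$, and every matrix $T$,*

$$\big(\mathbb E|\operatorname{tr}(T\wedge^jU)|^{2p}\big)^{1/(2p)}\le\Big(\frac{5(p+j)}d\Big)^{j/2}\|T\|_F.$$

The proof is in the Appendix. The usual moment bound for a polynomial of degree $j$ has $pj$ in place of $p+j$. The improvement comes from antisymmetry, and it lets us take $p$ proportional to $d$. We use it to construct a vector that is correlated with $(UV)^jb$ but is nearly uncorrelated with the output of every short protocol.

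**Proposition II.4.** *Let $U,V$ be independent Haar unitary $d\times d$ matrices, let $W=UV$, and fix a unit vector $b\in\mathbb C^d$. Let $p=\lfloor d/40\rfloor$ and $1\le j\le p$, and define*

$$\psi=\sum_{i=0}^{j-1}(-1)^ie_i(W)\,W^{j-i}b.$$

*(a) $\mathbb E\|\psi\|^2\le j$.*

*(b) $\mathbb E\langle W^nb,\psi\rangle$ equals $1-(j-1)/d$ if $n=j$, and is zero otherwise.*

*(c) If $\hat u\in\mathbb C^d$ is the output of a protocol on $(U,V)$ of weight at most $4^{pj}$, then*

$$|\mathbb E\langle\hat u,\psi\rangle|\le2^{-j}(\mathbb E\|\hat u\|^2)^{1/2}.$$

*Proof.* For $y\in\mathbb C^d$ and $|t|<1$, the rank-one form of Cramer's rule gives

$$\det\big(I-tW(I+by^*)\big)=\det(I-tW)\big(1-ty^*(I-tW)^{-1}Wb\big).$$

Comparing the coefficients of $t^j$,

$$\langle y,\psi\rangle=(-1)^{j-1}\operatorname{tr}\big((\wedge^jU)(\wedge^jV)D_y\big),\qquad D_y=\wedge^j(I+by^*)-I.\tag{3}$$

The operator $D_y$ contracts a $j$-vector with $y$ and then wedges it with $b$. Hence $\|D_y\|\le\|y\|$ and $\|D_y\|_F^2\le\binom{d-1}{j-1}\|y\|^2$.

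(a) The matrix $W$ is Haar and the representation $\wedge^j$ is irreducible. Schur orthogonality gives $\mathbb E|\langle y,\psi\rangle|^2=\|D_y\|_F^2/\binom dj\le(j/d)\|y\|^2$. Sum over an orthonormal basis.

(b) Invariance under multiplication of $W$ by a phase handles $n\ne j$. For $n=j$, invariance under conjugation gives

$$\mathbb E\langle W^jb,\psi\rangle=\frac1d\sum_{i=0}^{j-1}(-1)^i\,\mathbb E\big[e_i(W)\overline{\operatorname{tr}W^i}\big].$$

For $1\le i\le d$, the Frobenius formula expands $\operatorname{tr}W^i=\sum_{q=0}^{i-1}(-1)^q\chi_{(i-q,1^q)}(W)$ in distinct irreducible characters, the last of which is $e_i$ (see [29]). By orthonormality of characters, the $i$th expectation is $(-1)^{i-1}$. The expectation for $i=0$ is $d$.

(c) Since $5(p+j)/d\le1/4$, Proposition II.3 and Hölder's inequality show that every bounded function $\alpha\ge0$ satisfies

$$\big\|\mathbb E[\alpha(U)\wedge^jU]\big\|_F\le2^{-j}(\mathbb E\alpha)^{1-\frac1{2p}}(\sup\alpha)^{\frac1{2p}}.$$

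Let the leaf $\pi$ have output $\hat u_\pi$, probability $q_\pi=\mathbb E\alpha_\pi\,\mathbb E\alpha'_\pi$ and weight $\omega_\pi=(\sup\alpha_\pi)(\sup\alpha'_\pi)$. By (3) and the independence of $U$ and $V$,

$$|\mathbb E\langle\hat u,\psi\rangle|\le4^{-j}\sum_\pi\|\hat u_\pi\|\,q_\pi^{1-\frac1{2p}}\omega_\pi^{\frac1{2p}}\le4^{-j}\Big(\sum_\pi q_\pi\|\hat u_\pi\|^2\Big)^{\frac12}\Big(\sum_\pi\omega_\pi\Big)^{\frac1{2p}}.$$

The second step is Hölder's inequality with $\sum_\pi q_\pi=1$. The last factor is at most $2^j$. ∎

## III. Optimization analysis

Fix a matrix $\mathbb L\succeq I$ that is known to both tasks.

**Assumption III.1.** The objective has the form (1), with $I\preceq\nabla^2f\preceq\mathbb L$ and $f(0)\le1$.

Let $x^*$ be the minimizer and $f^*=f(x^*)$. Define $\mathsf B(\varepsilon)$ as the least $B$ for which some $B$-bit protocol with shared randomness achieves $\mathbb Ef(\hat x)-f^*\le\varepsilon$ on every such objective. We always take $\varepsilon\le1/16$, and write

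$$\ell=\ln(1/\varepsilon),\qquad w=\ln(m\kappa/\varepsilon).$$

**Theorem III.2.** *For every $\mathbb L\succeq I$,*

$$\mathsf B(1/100)\ge c\sum_{i=1}^m\min\Big\{\frac i{\ln(em)},\sqrt{\lambda_i}\Big\},\tag{4}$$

$$\mathsf B(\varepsilon)\ge c\max_{1\le i\le m}\,i\cdot\min\{i,\ell\sqrt{\lambda_i}\}\qquad\text{if }\varepsilon\le(4\kappa)^{-2},\tag{5}$$

$$\mathsf B(\varepsilon)\le C\sum_{i=1}^m\min\{iw,\ell\sqrt{\lambda_i}\}+Cw^5.\tag{6}$$

The lower bounds also hold for more than two tasks, since the others may hold no data. They hold for every class of objectives that contains least squares.

In proving a lower bound we draw the objective at random. We may then fix the shared randomness without increasing the expected error.

### A. Lower bound at high accuracy

We first record the volume bound that goes back to [4]:

$$\mathsf B(\varepsilon)\ge m\ell/8.\tag{7}$$

Take $f_1(x)=\frac12\|x-a\|^2$ and $f_2=0$, with $a$ uniform in the ball of radius $\sqrt2$. With probability at least $1/2$, the point $a$ is within $2\sqrt\varepsilon$ of one of at most $2^B$ outputs. Thus $2^B(2\varepsilon)^{m/2}\ge1/2$, so $B\ge\frac m2\log_2\frac1{8\varepsilon}\ge m\ell/8$.

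**Definition III.3.** Let $s>1$ and $\zeta=(s-1)/(s+1)$. Identify $\mathbb R^{4d}$ with $\mathbb C^d\times\mathbb C^d$, and write $x=\sqrt2(1-\zeta)(u,v)$. The *Haar problem with parameters $(d,s)$* is

$$f_1(x)=\|u-\zeta Uv-b\|^2,\qquad f_2(x)=\|v-\zeta Vu\|^2,$$

where $U,V,b$ are as in Proposition II.4. We continue to write $p=\lfloor d/40\rfloor$.

The map $(u,v)\mapsto(Uv,Vu)$ is unitary, so the coefficient matrix of this system has singular values in $[1-\zeta,1+\zeta]$. Consequently $I\preceq\nabla^2f\preceq s^2I$, $f(0)=1$ and $f^*=0$. Since $1-\zeta\ge1/s$, the first component $u^*$ of the solution satisfies

$$u^*=\sum_{n\ge0}\zeta^{2n}W^nb,\qquad\|u^*\|\le s,\qquad f(x)\ge s^{-2}\|u-u^*\|^2.\tag{8}$$

**Proposition III.4.** *Let $p\ge s\ge1000$, $\varepsilon\le s^{-4}$ and $j=\min\{p,\lfloor s\ell/100\rfloor\}$. Every protocol with $\mathbb Ef(\hat x)\le\varepsilon$ on the Haar problem has weight greater than $4^{pj}$.*

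*Proof.* Suppose the weight is at most $4^{pj}$. Let $\hat u$ be the first component of the output, and put $\delta^2=\mathbb E\|\hat u-u^*\|^2$. Proposition II.4 and (8) give

$$\tfrac{39}{40}\zeta^{2j}\le\mathbb E\langle u^*,\psi\rangle\le|\mathbb E\langle u^*-\hat u,\psi\rangle|+|\mathbb E\langle\hat u,\psi\rangle|\le\delta\sqrt j+2^{-j}(\delta+s).$$

Since $\ell\ge4\ln s$, we have $j\ge s/4$. Since $\zeta^2\ge3/4$ and $(3/2)^{s/4}\ge4s$, it follows that $2^{-j}s\le\zeta^{2j}/4$. Hence $\delta\ge\zeta^{2j}/(4\sqrt j)$.

Moreover $\zeta^{2j}\ge e^{-5j/s}\ge\varepsilon^{1/20}$. Using (8) and $s^{-3}\ge\varepsilon^{3/4}$,

$$\mathbb Ef(\hat x)\ge\frac{\varepsilon^{1/10}}{16s^2j}\ge\frac{6\varepsilon^{1/10}}{s^3\ell}\ge\frac{6e^{0.15\ell}}\ell\,\varepsilon>\varepsilon.$$

This is a contradiction. ∎

*Proof of (5).* Fix $i$, and let $d=\lfloor i/4\rfloor$ and $s=\min\{p,\sqrt{\lambda_i}\}$. If $s<1000$, then $i\min\{i,\ell\sqrt{\lambda_i}\}\le Cm\ell$, and (7) suffices.

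Otherwise, place the Haar problem on the top $4d$ eigenvectors of $\mathbb L$. Add $\frac12\|x^\perp\|^2$ to $f_2$, where $x^\perp$ consists of the remaining coordinates. Assumption III.1 holds because $s^2\le\lambda_i\le\lambda_{4d}$. Proposition III.4 gives $\mathsf B(\varepsilon)>2pj$, where $p\ge ci$. If $s=p$, then $j\ge p/4$. If $s=\sqrt{\lambda_i}$, then $j\ge c\min\{i,\ell\sqrt{\lambda_i}\}$ by its definition. ∎

### B. Lower bound at constant accuracy

To add the costs of different parts of the spectrum, we convert Proposition III.4 into a bound on information. A high-accuracy solution can be built from stages that each reduce the error by a constant factor. At least one of these stages must reveal a large amount of information.

**Proposition III.5.** *Consider the Haar problem with $s\ge1000$ and $p\ge s\ln s$. Put $J=10^{-4}ps$, and suppose $\ln(B+1)\le J$. There are a product distribution $\mathcal D$ of $(U,V)$, a point $x$ and a number $\phi>0$ such that, under $\mathcal D$:*

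- *$f(x)\le\phi$ almost surely;*
- *every $B$-bit protocol with $\mathbb Ef(\hat x)\le\phi/50$ has $I(U,V;\Pi)>J$.*

*Proof.* Suppose not. Then every triple $(\mathcal D,x,\phi)$ with the first property admits a $B$-bit protocol with error at most $\phi/50$ and information at most $J$.

*Truncating one such protocol.* Write $\bar\alpha_\pi=\mathbb E_{\mathcal D}\alpha_\pi$ and $\bar\alpha'_\pi=\mathbb E_{\mathcal D}\alpha'_\pi$, and let $K=13(J+1)$. Task 1 now sends a stop symbol in place of any bit that would lead to a node with $\alpha_\pi(U)>e^K\bar\alpha_\pi$. Task 2 follows the corresponding rule.

Each node $\pi$ of the original tree contributes at most one leaf to the new tree, of weight at most $e^{2K}\bar\alpha_\pi\bar\alpha'_\pi$. The products $\bar\alpha_\pi\bar\alpha'_\pi$ sum to at most one at each depth. The new protocol therefore has weight at most $(B+1)e^{2K}$.

Let $\Pi_t$ be the node of the original protocol after $t$ steps, and put $Y_t=\ln(\alpha_{\Pi_t}(U)/\bar\alpha_{\Pi_t})$. Given $(U,\Pi_t)$, the expected increment of $Y_t$ is zero or a relative entropy. So $Y_t$ is a submartingale.

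Its final value $Y$ satisfies $\mathbb EY=I(U;\Pi)\le J$ and $\mathbb Ee^{-Y}\le1$. Hence $\mathbb E\max\{Y,0\}\le J+1$. By Doob's inequality, task 1 stops with probability at most $1/13$, and the same holds for task 2. The truncated protocol thus finishes with $f(\hat x)\le\phi/8$ with probability at least $1-\frac2{13}-\frac8{50}>\frac23$.

*Repeating in stages.* Put $\varepsilon=s^{-4}$, so that $\ell=4\ln s$. Start from Haar inputs with $x=0$ and $\phi=1$. Given the transcript so far, the inputs have a product distribution $\mathcal D$. Run the truncated protocol for $(\mathcal D,x,\phi)$.

If it finishes, each task rounds $f_i(\hat x)$ up to the set $\{2^t\varepsilon/8:t=0,1,\dots\}$. It announces the result, or $\infty$ if the result exceeds one. Let $\hat\phi$ be the sum of the announcements. Replace $(x,\phi)$ by $(\hat x,\hat\phi)$ if $\hat\phi<\phi$, and go on to the next stage.

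This rule preserves $f(x)\le\phi$. If $f(\hat x)\le\phi/8$, then $\hat\phi\le\phi/4+\varepsilon/4$. The next value of $\phi$ therefore has conditional mean at most $\phi/2+\varepsilon/4$. After $\lceil\log_2(2/\varepsilon)\rceil\le2\ell$ stages we have $\mathbb Ef(x)\le\varepsilon$.

Each announcement has at most $2\ell$ values, and $J\ge100\ln s$. So each stage has weight at most $(B+1)e^{2K}(2\ell)^2\le e^{28J}$. These bounds multiply across stages, giving total weight at most

$$e^{56\ell J}\le4^{p\lfloor s\ell/100\rfloor}.$$

Since $p\ge s\ell/100$, this contradicts Proposition III.4. ∎

*Proof of (4).* Let $\tau_i=\min\{i/\ln(em),\sqrt{\lambda_i}\}$ and $B=\mathsf B(1/100)$. We may assume $B\le m^2$, since $\sum_i\tau_i\le m^2$.

Let $\mathcal N$ be the set of powers of two $n\le m$ with $\tau_n\ge10^6$. For $n\in\mathcal N$, place a Haar problem $f^{(n)}$ on the eigenvectors with indices in $(n/2,n]$, using $d_n=n/8$ and $s_n=\tau_n/1000$. Then $p_n\ge n/1000\ge s_n\ln(em)$, and $J_n\ge100\ln(em)\ge\ln(B+1)$. Proposition III.5 supplies triples $(\mathcal D_n,x_n,\phi_n)$.

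Because $\tau_i\le2\tau_n$ for $n\le i<2n$,

$$\sum_i\tau_i\le C\sum_{n\in\mathcal N}J_n+Cm.$$

By (7), it remains to prove $B\ge\frac12\sum_nJ_n$, and we may assume $\mathcal N\ne\emptyset$.

Draw the blocks independently from the distributions $\mathcal D_n$. With $\gamma_n=J_n/\sum_{n'}J_{n'}$, define

$$f(x)=\sum_{n\in\mathcal N}\frac{\gamma_n}{\phi_n}f^{(n)}\Big(x_n+\sqrt{\phi_n/\gamma_n}\;x^{(n)}\Big)+\frac12\|x^\perp\|^2.$$

Here $x^{(n)}$ is the part of $x$ in block $n$, and $x^\perp$ is the remainder. The substitution leaves the Hessian of each block unchanged. So $f$ satisfies Assumption III.1, and $f^*=0$.

Take a $B$-bit protocol with $\mathbb Ef(\hat x)\le1/100$. Call block $n$ good if the expected value of $f^{(n)}$ at the corresponding output point is at most $\phi_n/50$. By Markov's inequality, the numbers $\gamma_n$ of the good blocks sum to at least $1/2$.

The tasks can sample the inputs of all other blocks privately, because those inputs have product distributions. Proposition III.5 therefore gives $I(U_n,V_n;\Pi)>J_n$ for each good block. By independence of the blocks,

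$$B\ge H(\Pi)\ge\sum_nI(U_n,V_n;\Pi)\ge\frac12\sum_nJ_n.\qquad∎$$

### C. A matching protocol

The next proposition does not require $f$ to be quadratic. We call $f$ *$\mathbb L$-smooth* if $f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac12\|x-y\|_{\mathbb L}^2$ for all $x,y$, where $\|x\|_A^2=x^TAx$.

**Proposition III.6.** *Let $f$ be $\mathbb L$-smooth and 1-strongly convex, and put $a_t=S^{-1/2}\nabla f(y_t)$. Suppose $P\ge1$ and, conditionally on the past,*

$$\mathbb Eh_t=a_t,\qquad\mathbb E\|h_t\|_S^2\le P\|a_t\|^2+\nu.\tag{9}$$

*Then the potential $\Phi_t=f(x_t)-f^*+\frac12\|z_t-x^*\|^2$ of Algorithm 1 satisfies*

$$\mathbb E\Phi_{N+1}\le(1-1/P)^N\Phi_1+\nu.$$

*Without rounding, (9) holds with $\nu=0$ whenever $\mathbb E[QQ^T]=I$ and $P\ge\|S\|_{\mathcal Q}$.*

*Proof.* Condition on the past, omit the index $t$, and let $g=\nabla f(y)$. Smoothness gives

$$\mathbb Ef(x_{t+1})\le f(y)-\theta\|a\|^2+\tfrac{\theta^2}2\mathbb E\|h\|_S^2.$$

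Expanding the update of $z$ and using convexity of the squared norm,

$$\begin{aligned}\tfrac12\mathbb E\|z_{t+1}-x^*\|^2\le{}&\tfrac{1-\theta}2\|z-x^*\|^2+\tfrac\theta2\|y-x^*\|^2+\theta\langle g,x^*-y\rangle\\&-\theta(1-\theta)\langle g,z-y\rangle+\tfrac{\theta^2}2\mathbb E\|h\|_S^2.\end{aligned}$$

Add the two inequalities. By (9), the terms in $a$ and $h$ total at most $\theta^2\nu$. Since $\theta(z-y)=y-x$, convexity and strong convexity give

$$-\theta\langle g,z-y\rangle\le f(x)-f(y),\qquad\langle g,x^*-y\rangle+\tfrac12\|y-x^*\|^2\le f^*-f(y).$$

Therefore $\mathbb E\Phi_{t+1}\le(1-\theta)\Phi_t+\theta^2\nu$, and iterating proves the bound. The last assertion follows from the definition of the $\mathcal Q$-norm. ∎

**Proposition III.7.** *Under Assumption III.1, Algorithm 1 with haar-$k$ can be implemented with $O(k+w^2)$ bits per iteration, so that $O(\ell\|S\|_{\text{haar-}k})$ iterations give expected error at most $\varepsilon$.*

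*Proof.* Let $R=\lceil C_1w\rceil$ for a large constant $C_1$. All rounding below is unbiased, to the two nearest grid points, and independent across coordinates and tasks. The sum in line 5 is computed in three steps.

1. Each task rounds its vector to multiples of $2^{-R}$. Call the sum $\Delta$. The step fails if either vector has norm above $2^R$.
2. The tasks exchange inner products with $O(R)$ shared random sign vectors, using $O(R^2)$ bits. The median-of-means estimator of [30] gives a common $\rho\in[\|\Delta\|,2\|\Delta\|]$, except with probability $2^{-R}$. If $\rho=0$, they use the sum zero.
3. Each task rounds again, to a vector $(\rho/\sqrt k)n_i$ with $n_i\in\mathbb Z^k$. Then $\|n_1+n_2\|_1\le3k$, which leaves at most $2^k\binom{4k}k\le32^k$ possible sums. Task 1 sends a shared random hash of $n_1$ with $5k+R$ bits. Task 2 identifies the sum, except with probability $2^{-R}$, and returns its index.

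Consider an ideal run that ignores the norm limit, replaces a bad $\rho$ by $\|\Delta\|$, and always decodes correctly. Given the past and $Q_t$, its rounding errors are centered and uncorrelated. Each coordinate has variance at most $2\|Q_t^Ta_t\|^2/k+2\cdot4^{-R}$.

For a unit vector $e$, we have $\mathbb E\|Q^Te\|^4=\frac{m(k+2)}{k(m+2)}\le3$. Applying Cauchy–Schwarz to each eigenvector of $S$ gives

$$\mathbb E\big[\|Q^Ta\|^2\operatorname{tr}(Q^TSQ)\big]\le3\|a\|^2\operatorname{tr}S.$$

By (2), the ideal run satisfies (9) with $P=7\|S\|_{\text{haar-}k}$ and $\nu=2\cdot4^{-R}\operatorname{tr}S\le\varepsilon/4$. Since $\Phi_1\le2$, its error after $N=\lceil P\ln(8/\varepsilon)\rceil$ iterations is at most $\varepsilon/2$.

The actual run agrees with the ideal run until the first failure. In the ideal run, $\mathbb E\Phi_t\le3$ and

$$\|\Delta_t^i\|^2\le m\|\nabla f_i(y_t)\|^2\le2m\kappa f(y_t)\le2m\kappa(1+\kappa\Phi_t).$$

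By Markov's inequality, the total failure probability is $O(N2^{-R})$.

Output zero if a failure is detected or the final point has norm above 3. Because $\|x^*\|\le\sqrt2$, replacing such a point by zero lowers its error, and the error of the output never exceeds $10\kappa$. For large $C_1$, failures therefore contribute at most $\varepsilon/2$. ∎

*Proof of (6).* Taking $k=\lceil\operatorname{tr}S/\|S\|\rceil$ in Proposition III.7 gives

$$\mathsf B(\varepsilon)\le C\ell\big(\operatorname{tr}S+\sqrt\kappa\,w^2\big).\tag{10}$$

We apply this bound after removing the largest eigenvalues. Let $n$ be the number of indices with $iw\le\ell\sqrt{\lambda_i}$. If $n=m$, the tasks exchange all coefficients of their quadratics to $O(w)$ bits each, and (6) follows. If $n=0$, then $\ell\sqrt\kappa<w$ and (10) suffices.

Otherwise, put $H=\nabla^2f$ and $\lambda=\lambda_{n+1}$. In the eigenbasis of $\mathbb L$, split $x$ into its first $n$ coordinates $x_{\rm h}$ and the rest $x_{\rm t}$. The tasks exchange the leading $n\times n$ blocks of their Hessians to entrywise accuracy $1/(4n)$, using $O(n^2w)$ bits. Adding the two blocks and $\frac12I$ gives a common matrix $\hat H$ with $H_{\rm hh}\preceq\hat H\preceq2H_{\rm hh}$.

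Change variables to $x'=\big((\hat H/\lambda)^{1/2}x_{\rm h},\,x_{\rm t}\big)$. Then

$$\|x\|_H^2\le2\lambda\|x'_{\rm h}\|^2+2\|x_{\rm t}\|_{\mathbb L}^2,$$

$$\lambda\|x'_{\rm h}\|^2\le2\|x_{\rm h}\|_H^2\le4\|x\|_H^2+4\lambda\|x_{\rm t}\|^2\le8\lambda\|x\|_H^2.$$

The second line gives $\|x'\|^2\le9\|x\|_H^2$. After rescaling, Assumption III.1 thus holds with eigenvalues $18\min\{\lambda_i,\lambda\}$. Since $\ell\sqrt\lambda<(n+1)w$, the bound (10) gives a total cost of at most

$$C\Big(n(n+1)w+\ell\sum_{i>n}\sqrt{\lambda_i}+(n+1)w^3\Big).$$

Finally, $nw^3\le n^2w+w^5$ and $n(n+1)w=2\sum_{i\le n}iw$. ∎

### D. The iteration penalty

**Corollary III.8.** *Suppose $m\ge\kappa\ln(em)$. Then*

$$\mathsf B(1/100)=\Theta(\operatorname{tr}\mathbb L^{1/2}).$$

*For $k\le\operatorname{tr}S/\|S\|$, any method that exchanges $O(k)$ bits per iteration needs $\Omega(\|\mathbb L^{1/2}\|_{\text{haar-}k})$ iterations to guarantee this accuracy. If also $k\ge\ln^2(em)$, Algorithm 1 attains the bound.*

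*Proof.* The indices $i<\sqrt\kappa\ln(em)$ contribute at most $\kappa\ln(em)\le m$ to $\operatorname{tr}S$. Every other index contributes fully to (4). Hence (4) and (7) give $\operatorname{tr}S\le C\,\mathsf B(1/100)$.

The reverse inequality follows from (6), since $w^5=O(m)$ and $\operatorname{tr}S\ge m$. In the stated range of $k$, (2) gives $k\|S\|_{\text{haar-}k}\le3\operatorname{tr}S$, which proves the lower bound on iterations. Proposition III.7 proves the last claim. ∎

**Example III.9 (Flat spectrum).** Let $\mathbb L=\kappa I$ and $\varepsilon\le(4\kappa)^{-2}$. If $m\ge\max\{\ell\sqrt\kappa,w^5\}$, then (5) and (6) give

$$\mathsf B(\varepsilon)=\Theta\big(m\sqrt\kappa\,\ln(1/\varepsilon)\big).$$

This is the cost of sending a constant number of bits per coordinate at each step of accelerated gradient descent. Any further shortening of the messages must be repaid by a proportional increase in iterations. If instead $\kappa\ge m^2$, then $\Omega(m^2)$ bits are necessary, so exchanging the whole Hessian is optimal up to the word length.

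**Example III.10 (Decaying spectrum).** Let $\lambda_i=(m/i)^a$ for a fixed $a>0$. By Theorem III.2 and (7), the cost $\mathsf B(1/100)$ is

- $\Theta(m)$ if $a<2$;
- $\Theta(m\log m)$ if $a=2$;
- $m^{2a/(a+2)}$ up to logarithmic factors if $a>2$.

A flat spectrum with the same condition number costs about $m^{\min\{2,\,1+a/2\}}$ bits. Spectral decay therefore lowers the communication complexity itself by a polynomial factor.

## IV. Conclusion

We determined how the communication needed for least squares depends on the smoothness matrix. In high dimension and at constant accuracy, i.i.d. Haar compression with momentum is optimal up to a universal constant. In that regime adaptive subspaces, error feedback and local computation cannot improve the worst-case order for any fixed $\mathbb L$.

Several questions remain. Logarithmic gaps persist for general spectra and accuracies. The factor $\ln(1/\varepsilon)$ in (5) is proved for expected error under a fixed bit budget, and the argument does not give it for a constant probability of success. The matching protocol uses knowledge of $\mathbb L$. We have also not determined the dependence on the number of tasks.

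## Appendix

We prove Proposition II.3. A moment over $d\times d$ Gaussian matrices will be rewritten as the mean of a function $\Xi$ of a $p\times p$ Gaussian matrix, and $\Xi$ will be bounded pointwise.

Normalize $\|T\|_F=1$, and write

$$F(A)=\operatorname{tr}(T\wedge^jA)=\sum_{|I|=|J|=j}t_{IJ}\det A_{IJ},\qquad\sum_{I,J}|t_{IJ}|^2=1.$$

Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_p$, where $\mathcal H_a$ has orthonormal basis $\xi_1^a,\dots,\xi_d^a,\eta_1^a,\dots,\eta_d^a$. Exterior powers carry the inner product $\langle\wedge_sx_s,\wedge_sy_s\rangle=\det[\langle x_s,y_{s'}\rangle]$. Write $\xi_I^a$ and $\eta_J^a$ for wedge products in increasing order, and define the unit vectors

$$\Omega_a=\sum_{I,J}t_{IJ}\,\xi_I^a\wedge\eta_J^a,\qquad\Omega=\Omega_1\wedge\dots\wedge\Omega_p.$$

A matrix $Z\in\mathbb C^{p\times p}$ acts on $\mathcal H$ by

$$\hat Z\xi_i^a=\sum_{a'}Z_{a'a}\xi_i^{a'},\qquad\hat Z\eta_i^a=\sum_{a'}\overline{Z_{a'a}}\,\eta_i^{a'}.$$

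The map $Z\mapsto\hat Z$ preserves products and adjoints, and hence positivity. Put

$$\Xi(Z)=\langle\Omega,(\wedge^{2pj}\hat Z)\,\Omega\rangle.$$

**Proposition A.1.** *For every $Z$, we have $|\Xi(Z)|\le(\|Z\|_F^2/p)^{pj}$.*

*Proof.* By homogeneity, it suffices to show $|\Xi|\le1$ on the sphere $\|Z\|_F^2=p$. Among the maximizers of $|\Xi|$ on this sphere, choose one that minimizes $\operatorname{tr}[(Z^*Z)^2]$.

*We may take $Z\succeq0$.* Write $Z=O|Z|$ with $O$ unitary. Cauchy–Schwarz for the positive semidefinite form $\wedge^{2pj}\widehat{|Z|}$ gives

$$|\Xi(Z)|^2\le\Xi(|Z|)\,\Xi(O|Z|O^*).$$

Both arguments on the right lie on the sphere. So $|Z|$ is also a maximizer, and it has the same singular values as $Z$.

*Negating the off-diagonal part of a column does not decrease $\Xi$.* Consider the first column, and for $t=\pm1$ write

$$Z_t=\begin{pmatrix}z&r\\t\,r^*&Z'\end{pmatrix},\qquad\hat Z_t=\begin{pmatrix}A&X\\tX^*&A'\end{pmatrix}.$$

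Here $Z_1=Z$, the entry $z$ is a scalar, and the second matrix is split along $\mathcal H_1\oplus\mathcal H_1^\perp$. The blocks $A$ and $A'$ are positive semidefinite.

Regard $\varphi=\Omega_1$ and $\chi=\Omega_2\wedge\dots\wedge\Omega_p$ as unit antisymmetric tensors, of orders $n_1$ and $n_2$. Expanding the antisymmetrization in $\varphi\wedge\chi$ gives

$$\Xi(Z_t)=\frac1{n_1!\,n_2!}\sum_\sigma\operatorname{sgn}(\sigma)\big\langle\varphi\otimes\chi,\ \hat Z_t^{\otimes(n_1+n_2)}\sigma(\varphi\otimes\chi)\big\rangle,$$

where $\sigma$ ranges over permutations of the tensor slots.

By antisymmetry, a summand depends only on the number $q$ of slots that $\sigma$ moves from the first group to the second. We may therefore evaluate it at the permutation that swaps the first $q$ slots of the two groups. This permutation has sign $(-1)^q$.

Expand $\varphi=\sum_\iota E_\iota\otimes\varphi_\iota$ and $\chi=\sum_\upsilon E'_\upsilon\otimes\chi_\upsilon$ in orthonormal bases for those $q$ slots. The matrices

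$$M_{\iota\iota'}=\langle\varphi_{\iota'},A^{\otimes(n_1-q)}\varphi_\iota\rangle,\qquad M'_{\upsilon\upsilon'}=\langle\chi_{\upsilon'},A'^{\otimes(n_2-q)}\chi_\upsilon\rangle$$

are positive semidefinite. The summand equals

$$(-t)^q\operatorname{tr}\big(MX^{\otimes q}M'(X^{\otimes q})^*\big),$$

and this trace is nonnegative. Thus $\Xi(Z_t)=\sum_q(-t)^qc_q$ with every $c_q\ge0$. It follows that $\Xi(Z_{-1})\ge\Xi(Z)$, so $Z_{-1}$ is another maximizer.

*The chosen maximizer is diagonal.* The matrices $Z^*Z$ and $Z_{-1}^*Z_{-1}$ have the same diagonal blocks. Their upper right blocks are $zr+rZ'$ and $zr-rZ'$. Therefore

$$\operatorname{tr}[(Z^*Z)^2]-\operatorname{tr}[(Z_{-1}^*Z_{-1})^2]=8z\,rZ'r^*\ge8\|r\|^4,$$

where $Z\succeq0$ gives $zZ'\succeq r^*r$. Minimality forces $r=0$.

The forms $\Omega_a$ have even degree and commute, so the same argument applies to every column. Hence $Z$ is diagonal, and $\Xi(Z)=\prod_aZ_{aa}^{2j}\le1$ by the arithmetic-geometric mean inequality. ∎

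**Proposition A.2.** *Let $G\in\mathbb C^{d\times d}$ and $Z\in\mathbb C^{p\times p}$ have independent standard complex Gaussian entries. Then*

$$\mathbb E|F(G)|^{2p}=\mathbb E\,\Xi(Z)\le(p+j)^{pj}.$$

*Proof.* Let $n=pj$. Divide $\{1,\dots,n\}$ into $p$ consecutive groups of size $j$, and let $a(s)$ be the group of $s$. Extend $t_{IJ}/j!$ antisymmetrically to pairs of ordered $j$-tuples. Let $\Psi_{uv}$, for $u,v\in\{1,\dots,d\}^n$, be the $p$-fold tensor power of this array. Then

$$F(G)^p=\sum_{u,v}\Psi_{uv}\prod_sG_{u_sv_s},\qquad\Omega=\pm\frac1{j!^p}\sum_{u,v}\Psi_{uv}\Big(\bigwedge_s\xi_{u_s}^{a(s)}\Big)\wedge\Big(\bigwedge_s\eta_{v_s}^{a(s)}\Big).$$

For permutations $\sigma,\tau$ of $\{1,\dots,n\}$, set

$$\Gamma(\sigma,\tau)=\operatorname{sgn}(\sigma\tau)\sum_{u,v}\overline{\Psi_{u\circ\sigma,\,v\circ\tau}}\,\Psi_{uv},\qquad Z^\sigma=\prod_sZ_{a(s),a(\sigma(s))}.$$

Wick's formula and the determinant formula for the inner product give, respectively,

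$$\mathbb E|F(G)|^{2p}=\sum_\sigma\Gamma(\sigma,\sigma),\qquad\Xi(Z)=\frac1{j!^{2p}}\sum_{\sigma,\tau}Z^\sigma\overline{Z^\tau}\,\Gamma(\sigma,\tau).$$

Associate with $\sigma$ the table $n_{aa'}=\#\{s:a(s)=a,\ a(\sigma(s))=a'\}$. Two permutations have the same table exactly when they differ on the left and right by permutations within groups. Since $\Psi$ is antisymmetric within each group, $\Gamma(\sigma,\tau)$ depends only on the tables of $\sigma$ and $\tau$.

The expectation $\mathbb E[Z^\sigma\overline{Z^\tau}]$ is $\prod n_{aa'}!$ if the two tables agree, and zero otherwise. Each table is shared by $j!^{2p}/\prod n_{aa'}!$ permutations. Summing over $\tau$ therefore gives $\mathbb E\,\Xi(Z)=\sum_\sigma\Gamma(\sigma,\sigma)$.

Finally, $\|Z\|_F^2$ has the gamma distribution with shape $p^2$, so its $n$th moment is at most $(p^2+n)^n$. Proposition A.1 now gives $\mathbb E\,\Xi(Z)\le(p+j)^{pj}$. ∎

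*Proof of Proposition II.3.* In the polar decomposition $G=U|G|$, the factor $U$ is Haar and independent of $|G|$. The law of $|G|$ is invariant under unitary conjugation. By Schur's lemma, $\mathbb E\wedge^j|G|=\gamma I$ for a scalar $\gamma$, and so

$$\mathbb E[F(G)\mid U]=\gamma F(U).$$

The inequalities of Maclaurin and Jensen give

$$\gamma=\frac{\mathbb E\,e_j(|G|)}{\binom dj}\ge\mathbb E|\det G|^{j/d}\ge\exp\Big(\frac j{2d}\,\mathbb E\ln|\det G|^2\Big).$$

By Gram–Schmidt, $|\det G|^2$ is a product of gamma variables with shapes $1,\dots,d$. A gamma variable with shape $i$ is a sum of $i$ standard exponentials, each with mean logarithm greater than $-0.58$. By concavity, its own mean logarithm is at least $\ln i-0.58$. Thus

$$\mathbb E\ln|\det G|^2\ge\ln d!-0.58d\ge d\ln(d/5),$$

and $\gamma\ge(d/5)^{j/2}$. Conditional Jensen's inequality and Proposition A.2 yield

$$\big(\mathbb E|F(U)|^{2p}\big)^{1/(2p)}\le\gamma^{-1}\big(\mathbb E|F(G)|^{2p}\big)^{1/(2p)}\le\Big(\frac{5(p+j)}d\Big)^{j/2}.\qquad∎$$
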